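# Optimal intensity maps of unrestricted form under Gaussian motion and uncertainty: surface and curvature terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Tsitsiklis and Bortfeld found the best margin and rectangular edge-enhanced intensity maps for a one-dimensional tumour under Gaussian motion. We minimize the total dose over all nonnegative intensity maps, in any dimension. The motion is an isotropic Gaussian whose standard deviation may lie anywhere in $[\rho\sigma,\sigma]$, with $0<\rho\le1$ fixed. For a tumour with Lipschitz boundary, we prove that as $\sigma\to0$ the least total dose equals the volume, plus $\kappa(\rho)\sigma$ times the surface area, plus $o(\sigma)$. For a smooth boundary we also determine the term of order $\sigma^2$, which is governed by the mean curvature. If the boundary is smooth and $\rho=1$, the remainder is $O(\sigma^3)$, and a map built from a universal sequence of thin shells attains this accuracy. The coefficients come from one optimization problem on a half-line. We show that $1.01\le\kappa(1)\le1.14$, whereas rectangular edge enhancements cost more than $1.25\sigma$ per edge on a long one-dimensional tumour. For spherical tumours we find the exact size up to which a single spot is optimal.

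## 1. Introduction

Random motion blurs a planned dose, so a plan that conforms exactly to a tumour underdoses its edge. The usual remedy is a margin (van Herk *et al* 2000). Another is to raise the intensity near the edge (Lind *et al* 1993, Unkelbach and Oelfke 2004), and ideal dose distributions under positional errors were studied by Sir *et al* (2006). Chan *et al* (2010) compared the two remedies analytically for a tumour of length $t$ under Gaussian motion with standard deviation $\sigma$. They showed that uniform scaling is the best margin map when $t/\sigma$ is below about 2.28, and the best rectangular edge-enhanced map when $t/\sigma$ is below about 2.11. Above these thresholds they gave equations for the optimal widths. These are optima within families with two or three parameters. Our first aim is to remove that restriction.

The unrestricted problem is a linear program over measures. On an interval, with known $\sigma$, it is a game with a bell-shaped kernel, whose optimal strategies are unique and finitely supported (Karlin 1957). In any dimension its value is a functional covering number, for which Artstein-Avidan and Slomka (2017) proved duality theorems and volume bounds. These results do not determine the extra dose that motion makes necessary, and we know of no earlier sharp determination of it for large tumours. Our second aim is to find this excess for tumours of general shape. Chan *et al* (2010) left edge enhancement in three dimensions open.

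Our third aim concerns uncertainty in the standard deviation. For margins, Chan *et al* (2010) showed that it suffices to plan for the largest value. They listed robust edge enhancement as a topic for further work, citing initial results in Chan (2007). Uncertain error distributions have also been studied computationally (Fredriksson 2012). We show that planning for the largest value no longer suffices when the map is unrestricted.

Section 2 formulates the problems, and section 3 answers three questions.

1. What is the least total dose for a tumour that is large compared with the motion, and which maps come close to it?
2. What is the optimal profile across an edge, and how does uncertainty change its cost?
3. What do optimal maps look like at a fixed tumour size, and what replaces the thresholds 2.28 and 2.11?

Section 4 discusses the findings. The proofs are in the appendices.

## 2. Methods

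### 2.1. Problem setup

The tumour is a nonempty compact set $K\subset\mathbb R^n$. Let $\phi_s$ be the centred Gaussian density with covariance $s^2I$, in the dimension given by the context. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The standard deviation of the motion is $s\sigma$, with unknown $s\in S=[\rho,1]$, where $0<\rho\le1$. An uncertain mean is handled as in Chan *et al* (2010), by taking $K$ to be the effective tumour, the union of the possible translates.

An *intensity map* is a finite nonnegative measure $w$. Its total dose is its mass $|w|$, and it delivers the dose $u_s=\phi_{s\sigma}*w$. We study

$$V_\sigma(K)=\min\{|w|:\ u_s(y)\ge1\text{ for all }y\in K,\ s\in S\}.\tag{1}$$

Bounded intensity functions give the same infimum, since a feasible measure can be slightly smoothed and scaled up. Rescaling gives $V_\sigma(K)=\sigma^nV_1(K/\sigma)$.

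The dual problem is over nonnegative measures $\nu$ on $K\times S$:

$$\max\Big\{|\nu|:\ v(x):=\int\phi_{s\sigma}(x-y)\,\nu(dy,ds)\le1\text{ for all }x\in\mathbb R^n\Big\}.\tag{2}$$

We write $|K|$ for volume, $|\partial K|$ for surface area and $dA$ for surface measure.

### 2.2. Edge profiles

Near a flat edge the tumour looks like $[0,\infty)$, with depth $z$ measured in units of $\sigma$. We say that a function decays *rapidly* if it decays faster than every power.

A *profile* is a nonnegative measure $m$ on $\mathbb R$ with three properties: its support is bounded below, its mass on unit intervals is uniformly bounded, and $U_\rho(z)-1$ decays rapidly as $z\to+\infty$, where $U_s=\phi_s*m$. It is *feasible* if $U_s\ge1$ on $[0,\infty)$ for all $s\in S$.

A *dual profile* is a nonnegative measure $q$ on $[0,\infty)\times S$, carried by $\{y=0\}\cup\{s=\rho\}$ and with uniformly bounded mass over unit intervals, such that $W(z)-1$ decays rapidly as $z\to+\infty$. Here

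$$W(z)=\int\phi_s(z-y)\,q(dy,ds).$$

It is *feasible* if $W\le1$ on $\mathbb R$.

For $i=0,1$ define

$$M_i(m)=\int z^i\big(U_\rho(z)-\Phi(z/\rho)\big)\,dz,\qquad M_i(q)=\int z^i\big(W(z)-\Phi(z/\rho)\big)\,dz.$$

These are the mass and first moment in excess of unit intensity on $[0,\infty)$. Theorem 2 shows that the following extrema over feasible profiles are attained and equal:

$$\kappa=\kappa(\rho)=\min M_0(m)=\max M_0(q).\tag{3}$$

With $m$ and $q$ ranging over the optimal solutions of (3), put

$$\Lambda(m,q)=\frac{\rho^2}4-\frac{M_1(m)+M_1(q)}2,\qquad\lambda_+=\inf_m\sup_q\Lambda,\qquad\lambda_-=\sup_m\inf_q\Lambda.\tag{4}$$

These constants depend only on $\rho$.

### 2.3. Shell intensity maps

Suppose that $\partial K$ is smooth. Let $r$ be the signed distance to $\partial K$, positive inside, and choose $\delta$ so that $r$ is smooth on $\{|r|<3\delta\}$. In this region, $p=p(x)$ is the nearest boundary point and $N(p)$ is the inward normal.

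Let $H$ be the sum of the principal curvatures, which is positive for a ball, and let $H_\pm=\max(\pm H,0)$. In normal coordinates $dx=J(p,r)\,dr\,dA(p)$, with $J=1-rH(p)+O(r^2)$.

Fix a smooth cutoff $0\le\theta\le1$, equal to 1 on $[-\delta,\delta]$ and to 0 outside $[-2\delta,2\delta]$. A measure $\zeta$ on $\mathbb R$ is wrapped around the boundary by setting

$$\int f\,d(T\zeta)=\sigma\int_{\partial K}\int f\big(p+\sigma zN(p)\big)\,\theta(\sigma z)J(p,\sigma z)\,\zeta(dz)\,dA(p).$$

The *shell map* of a profile $m$ is

$$w_K[m]=(1-\theta(r))1_K\,dx+Tm.$$

Small deficits will be repaired by a *correction of order $j$*, for $j=1,2$. This is a constant multiple of the density

$$e_j=\sigma^j(1+|r|/\sigma)^{-2}+\sigma^3$$

on the unit neighbourhood of $K$. Its mass is $O(\sigma^{j+1})$.

## 3. Results

### 3.1. Optimal total dose

**3.1.1. Analytical results.** The following is our main result.

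**Theorem 1.** *Fix $n\ge1$ and $0<\rho\le1$. Let $K$ be the closure of a bounded open set, and let $\sigma\to0$.*

*(i) If the boundary is Lipschitz, then*
$$V_\sigma(K)=|K|+\kappa\sigma|\partial K|+o(\sigma).$$

*(ii) The constants $\lambda_\pm$ are finite. If the boundary is $C^\infty$, then*
$$V_\sigma(K)=|K|+\kappa\sigma|\partial K|+\sigma^2\int_{\partial K}(\lambda_+H_+-\lambda_-H_-)\,dA+o(\sigma^2).$$
*For any optimal profile $m$, the map $w_K[m]$ with a correction of order 1 is feasible and within $O(\sigma^2)$ of optimal.*

*(iii) If the boundary is $C^\infty$ and $\rho=1$, then $\lambda_+=\lambda_-=\lambda>0$ and*
$$V_\sigma(K)=|K|+\kappa\sigma|\partial K|+\lambda\sigma^2\int_{\partial K}H\,dA+O(\sigma^3).$$
*Let $K'$ be obtained by moving each boundary point outward by $\sigma^2H/2$. For any optimal profile $m$, the map $w_{K'}[m]$ with a correction of order 2 is feasible and within $O(\sigma^3)$ of optimal.*

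*(iv) For an interval of length $t$, $V_\sigma=t+2\kappa\sigma+O\big(t(\sigma/t)^k\big)$ for every $k$.*

**3.1.2. Implications.** For a ball of radius $R$ in three dimensions, with known $\sigma$, the least total dose is

$$\tfrac43\pi R^3+4\pi\kappa R^2\sigma+8\pi\lambda R\sigma^2+O(\sigma^3).$$

To compare with Chan *et al* (2010), take $n=\sigma=1$. Consider a map with margin $b$ and rectangular enhancements of extra height $h$ that reach a depth $l\le t/2$. Scaled margin maps are the case $l=t/2$. Coverage of an endpoint requires

$$1\le\Phi(b)+h(b+l)\big(\phi(0)+\phi(t/2)\big).$$

Since $\Phi(-b)+b\phi(0)\ge1/2$, the total dose satisfies

$$t+2b+2h(b+l)\ \ge\ t+\frac{\sqrt{2\pi}}{1+e^{-t^2/8}}.$$

For long tumours these families therefore cost at least $\sqrt{\pi/2}\approx1.253$ per edge. The true cost $\kappa(\rho)$ is smaller for every $\rho>0$, as the next theorem shows.

### 3.2. Optimal edge profiles under motion uncertainty

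**3.2.1. Analytical results.**

**Theorem 2.** *Let $0<\rho\le1$.*

*(i) Both extrema in (3) are attained, and they are equal.*

*(ii) Every optimal profile is an infinite sum of point masses, at depths $0<z_1<z_2<\cdots$ tending to infinity.*

*(iii) The function $\kappa$ is strictly decreasing, and $\sqrt{(1-\rho^2)\pi/2}\le\kappa(\rho)<\sqrt{\pi/2}$.*

*(iv) If $\rho=1$, then $1.01\le\kappa\le1.14$. In this case every optimal pair satisfies*
$$\lambda_\pm=\tfrac12-M_1(m)=-M_1(q)\ge(\kappa^2-1)/2>0.$$

**3.2.2. Implications.** An optimal flat edge is covered by infinitely many thin sheets, all strictly inside the tumour. Strict monotonicity means that uncertainty in the standard deviation has a price of order $\sigma|\partial K|$, even though the largest value is unchanged. The cost $\sqrt{\pi/2}$ of a single thin enhancement at the edge becomes optimal only in the limit $\rho\to0$.

### 3.3. Optimal maps at a fixed tumour size

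**3.3.1. Analytical results.**

**Theorem 3.** *Let $K$ be nonempty and compact, and let $\sigma>0$.*

*(i) Every optimal map is singular with respect to volume and is supported in the convex hull of $K$. There are constants $C,c>0$, depending only on $n$ and $\rho$, such that every optimal pair for (1) and (2) satisfies*
$$|u_s(x)-1_K(x)|+|v(x)-1_K(x)|\le C\exp\!\Big(-c\big(\operatorname{dist}(x,\partial K)/\sigma\big)^{1/(n+3)}\Big)\tag{5}$$
*for all $x\in\mathbb R^n$ and $s\in S$.*

*(ii) If $K$ is a ball of diameter $t$, a single point mass is optimal if and only if*
$$t/\sigma\le2\sqrt{n\beta(\rho)},\qquad\beta(\rho)=\frac{2\rho^2\ln(1/\rho)}{1-\rho^2},\quad\beta(1)=1.$$

**3.3.2. Implications.** No margin or rectangular edge-enhanced map is ever optimal among all maps, because none is singular. In one dimension with known $\sigma$, the first change of structure occurs at $t=2\sigma$; this case belongs to the classical theory of bell-shaped games. By (5), the optimal dose is also almost uniform deep inside any tumour, although (1) imposes no upper bound on it.

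## 4. Discussion and conclusions

For a smooth tumour and small motion, the least total dose consists of a volume term, a surface term and a curvature term. One half-line problem supplies the coefficients in every dimension.

The main difficulty is that (1) has no strict convexity and its solutions are singular, so the existence of a thin boundary layer is not evident. Estimate (5) establishes it. Its proof follows the general pattern of energy proofs of Saint-Venant's principle (Toupin 1965), with the duality gap in place of the energy.

Two other ingredients are standard. Analyticity forces discreteness, as in Karlin (1957). Gaussian smoothing displaces a boundary by $\sigma^2H/2$, as in threshold schemes for curvature flow (Evans 1993). Brosse and Dalalyan (2026) give boundary-layer expansions for the Gaussian smoothing of a given measure, whereas here the measure is optimized and changes with $\sigma$.

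We have not found $\kappa$ or $\lambda_\pm$ in closed form. We also have not decided whether optimal profiles are unique, or whether $\lambda_+=\lambda_-$ for $\rho<1$. The model ignores beam geometry and limits on peak intensity, so its values are lower bounds for what a constrained delivery can achieve under the same blurring.

## Appendix A. Duality and proof of theorem 3

Here $\sigma=1$, and $C,c>0$ depend only on $n$ and $\rho$.

**Lemma A.** *Problems (1) and (2) have optimal solutions and equal values. Every optimal pair has the following properties.*

*(a) $v=1$ on $\operatorname{supp}w$, and $u_s(y)=1$ on $\operatorname{supp}\nu$. The measure $w$ is singular and supported in $\operatorname{conv}K$.*

*(b) Both measures give mass at most $C$ to each unit ball, and $\operatorname{supp}w$ lies within distance $C$ of $K$.*

*(c) $\nu(\operatorname{int}K\times(\rho,1])=0$.*

*Proof.* Apply the minimax theorem to the positive continuous kernel $\phi_s(x-y)$ on the compact sets $\operatorname{conv}K$ and $K\times S$. It gives $w$ and $\nu$ of equal mass, with $w$ feasible and $v\le1$ on $\operatorname{conv}K$. The projection of an exterior point onto $\operatorname{conv}K$ is strictly closer to every point of $K$, so $v<1$ outside $\operatorname{conv}K$.

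Every feasible pair satisfies

$$|w|\ge\int v\,dw=\int u_s(y)\,d\nu\ge|\nu|.$$

This proves optimality and the equalities in (a). The set $\{v=1\}$ is null because $v$ is real analytic and nonconstant.

The constraint $v\le1$ bounds the mass of $\nu$ on unit balls. Hence, for some $r_0=r_0(n,\rho)$, points farther than $r_0$ from $x$ contribute at most $1/2$ to $v(x)$. Each $x\in\operatorname{supp}w$ is therefore within $r_0$ of a point $y\in K$ with $u_s(y)=1$ for some $s$. This bounds $w(B(x,2))$ and proves (b).

For (c), note that $u_{\sqrt\tau}(y)$ solves the heat equation in $(y,\tau)$. Suppose $u_s(y)=1$ with $y\in\operatorname{int}K$ and $s>\rho$. The strong maximum principle makes $u_s=1$ near $y$, hence everywhere by analyticity. This contradicts the integrability of $u_s$. ∎

### A.1. Proof of (5)

Outside $K$, and at bounded distance from $\partial K$, estimate (5) follows from lemma A(b). So suppose that the open ball $B=B(0,D)$ lies in $K$, with $D$ large. Set

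$$\alpha=w-dx,\qquad G(y,\tau)=\phi_{\sqrt\tau}*\alpha(y),\qquad\tau_0=\rho^2,\qquad g=G(\cdot,\tau_0).$$

Then $g$ is bounded and Lipschitz, and $g\ge0$ on $B$. For a small constant $c_0$ chosen below, put

$$k=\lfloor(c_0D)^{1/(n+3)}\rfloor,\qquad L=D/\sqrt k,\qquad L_\pm^2=L^2\pm\rho^2,\qquad\bar g(y)=\int e^{-|x-y|}|g(x)|\,dx.$$

*Step 1: derivative bounds.* We claim that for all $y$ and $|\tau-\tau_0|\le k^{-2}$,

$$|\nabla G(y,\tau)|+|\partial_\tau G(y,\tau)|\le Ck^{n+2}\bar g(y)+C2^{-k}.\tag{A.1}$$

Fix $y$, and let $\Gamma(\tau)$ be one of these derivatives. By lemma A(b), $\Gamma$ is holomorphic and bounded by $C$ for $|\tau-\tau_0|<\tau_0/2$. Its Taylor polynomial $P$ of degree $k$ at $\tau_0$ thus approximates it to within $C2^{-k}$ for $|\tau-\tau_0|\le\tau_0/4$.

On $I=[\tau_0+k^{-2},5\tau_0/4]$, the function $\Gamma$ is the convolution of $g$ with spatial derivatives of $\phi_{\sqrt{\tau-\tau_0}}$ of order at most two. Hence $|P|\le Ck^{n+2}\bar g(y)+C2^{-k}$ on $I$.

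By Chebyshev's inequality, a polynomial of degree $k$ that is bounded by 1 on $[-1,1]$ is bounded by $\cosh(k\operatorname{arcosh}|x|)$ for real $|x|>1$. So the bound on $P$ extends to distance $2k^{-2}$ from $I$ at the cost of a constant factor. This proves (A.1).

*Step 2: the localized duality gap.* Put $\omega_s=L^2/(L^2+s^2)$. We evaluate $\int\phi_Lv\,d\alpha$ in two ways, first using $v=1$ on $\operatorname{supp}w$ and then using

$$\phi_L(x)\phi_s(x-y)=\phi_{\sqrt{L^2+s^2}}(y)\,\phi_{s\sqrt{\omega_s}}(x-\omega_sy).$$

The result is

$$\int\phi_{L_-}g\,dx+\int\phi_L(1-v)\,dx=\int\phi_{\sqrt{L^2+s^2}}(y)\,G(\omega_sy,\omega_ss^2)\,\nu(dy,ds).\tag{A.2}$$

In the first and last integrals, the complement of $B$ contributes $O(e^{-ck})$. Define

$$E=\int_B\phi_{L_-}g\,dx+\int\phi_L(1-v)\,dx,$$

a sum of two nonnegative terms.

On the part of $\operatorname{supp}\nu$ over $B$, lemma A gives $s=\rho$ and $G(y,\tau_0)=0$. Also $|\omega_\rho y-y|\le k/D\le1/2$ and $|\omega_\rho\tau_0-\tau_0|\le k/D^2\le k^{-2}$. The function $\bar g$ changes by a bounded factor over unit distances, and $k^{n+3}\le c_0D$. So (A.1) gives

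$$|G(\omega_\rho y,\omega_\rho\tau_0)|\le Cc_0\,\bar g(y)+C2^{-k}.$$

For $x,y\in B$,

$$\frac{\phi_{L_+}(y)}{\phi_{L_-}(x)}\le\exp\Big(\frac{CD^2}{L^4}+\frac{D|x-y|}{L^2}\Big)\le Ce^{|x-y|/2}.$$

Fubini's theorem and lemma A(b) now yield

$$\int_{B\times S}\phi_{L_+}\bar g\,d\nu\le C\int_B\phi_{L_-}g\,dx+Ce^{-ck}.$$

The last term accounts for $x\notin B$, as one sees by treating $|y|\le D/2$ and $|y|>D/2$ separately.

Thus (A.2) gives $E\le Cc_0E+Ce^{-ck}$, with $C$ independent of $c_0$. Choosing $c_0$ small gives $E\le Ce^{-ck}$.

*Step 3: pointwise bounds.* Near 0, both $g$ and $1-v$ are nonnegative, bounded and Lipschitz. Therefore

$$g(0)^{n+1}+(1-v(0))^{n+1}\le CL^nE.$$

The factor $L^n$ is polynomial in $k$ and is absorbed into the exponential. This proves (5) for $u_\rho$ and $v$. The bound for $u_s$ follows from $u_s=\phi_{\sqrt{s^2-\rho^2}}*u_\rho$. ∎

### A.2. The threshold for a ball

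Let $R=t/2$, and write $\phi_s(R)$ for the value of $\phi_s$ on the sphere of radius $R$. The cheapest feasible point mass is central and has mass $1/\min_{s\in S}\phi_s(R)$. As a function of $s$, $\phi_s(R)$ is strictly unimodal, so its minimum over $S$ occurs only at endpoints. For $\rho<1$, we have $\phi_1(R)\le\phi_\rho(R)$ exactly when $R^2\le n\beta$. Also $\rho^2\le\beta\le1$.

Suppose $R^2\le n\beta$. Let $\nu$ be uniform on $\partial K\times\{1\}$, with mass $1/\phi_1(R)$. If $Y$ is uniform on $\partial K$, the even moments of each coordinate are at most those of a centred Gaussian with variance $R^2/n$. Hence

$$v(x)=e^{-|x|^2/2}\,\mathbb E\,e^{x\cdot Y}\le e^{(R^2/n-1)|x|^2/2}\le1,$$

and the point mass is optimal.

Suppose instead that $R^2>n\beta$ and the point mass is optimal. By lemma A(a), an optimal $\nu$ is carried by $\partial K\times\{\rho\}$, and $v$ attains its maximum 1 at the centre. But $\Delta v(0)=R^2/\rho^4-n/\rho^2>0$, a contradiction. ∎

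## Appendix B. Proof of theorem 2

For a profile, every derivative of $U_\rho$ is bounded. Interpolation then shows that every derivative of positive order decays rapidly. By convolution, the same holds for $U_s$, uniformly in $s\in S$. The part of a dual profile with $y>0$ is itself a profile, so the function

$$W_1(z)=\int(y-z)\phi_s(z-y)\,dq=\int s^2\phi_s'(z-y)\,dq$$

also decays rapidly.

**Lemma B.** *Let $m$ be a profile, $F\in C_c^\infty(\mathbb R)$ and $f(z)=F(\varepsilon z)$. As $\varepsilon\to0$,*

$$\int f\,dm=\int_0^\infty f\,dz+M_0(m)F(0)+\varepsilon M_1(m)F'(0)+O(\varepsilon^2),$$

*uniformly over bounded families of $F$ in $C_c^\infty$. If $F$ is constant near 0, the error is $O(\varepsilon^k)$ for every $k$. The same statements hold for dual profiles.*

*Proof.* Put $\zeta=m-1_{[0,\infty)}dz$ and $f_k=\sum_{j<k}(-\rho^2/2)^jf^{(2j)}/j!$. Taylor's theorem gives $\phi_\rho*f_k-f=O(\varepsilon^{2k})$, with Gaussian decay away from an interval of length $O(1/\varepsilon)$. Hence

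$$\int f\,d\zeta=\int f_k\,(\phi_\rho*\zeta)\,dz+O(\varepsilon^{2k-1}).$$

Now expand $f_k$ at 0 and use the rapid decay of $\phi_\rho*\zeta$. For a dual profile, the part at $y=0$ contributes its mass to $M_0$ and nothing to $M_1$. ∎

### B.1. Two identities

For feasible $m$ and $q$,

$$\int f\,dm-\int f\,dq=\int f(1-W)\,dm+\int f(y)\,(U_s(y)-1)\,dq+\mathcal E,\tag{B.1}$$

where $\mathcal E=\iint(f(z)-f(y))\phi_s(z-y)\,dq\,dm$.

Expand $f(y)$ to second order about $z$. The remainder is $O(\varepsilon^3|y-z|^3)$ and vanishes unless the segment from $y$ to $z$ meets $\operatorname{supp}f$. It therefore contributes $O(\varepsilon^2)$. The moment $\int(y-z)^2\phi_s(z-y)\,dq$ tends rapidly to $\rho^2$ as $z\to+\infty$. By lemma B, $\int f''dm=-\varepsilon F'(0)+O(\varepsilon^2)$. Thus

$$\mathcal E=\varepsilon F'(0)\Big(\frac{\rho^2}2-\int W_1\,dm\Big)+O(\varepsilon^2).$$

Expanding $f(z)$ about $y$ gives in the same way

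$$\mathcal E=\varepsilon F'(0)\Big(\int s^2U_s'\,dq-\frac{\rho^2}2\Big)+O(\varepsilon^2).$$

Take $F$ equal to 1 near 0 and nonincreasing in $|z|$. Lemma B and monotone convergence in (B.1) give

$$M_0(m)-M_0(q)=\int(1-W)\,dm+\int(U_s(y)-1)\,dq\ \ge0.\tag{B.2}$$

If this gap is zero, take instead $F'(0)=1$ and compare the terms of order $\varepsilon$ in (B.1). This gives

$$M_1(m)-M_1(q)=\frac{\rho^2}2-\int W_1\,dm=\int s^2U_s'\,dq-\frac{\rho^2}2.\tag{B.3}$$

### B.2. Parts (i)–(iii)

Take optimal pairs for $K=[0,t]$ with $\sigma=1$, and let $t\to\infty$. By lemma A(b), a subsequence converges vaguely to some $(m,q)$, and the Gaussian convolutions converge locally uniformly. Lemma A and (5) show that the limits are a feasible profile and a feasible dual profile. The equalities in lemma A(a) pass to the limit, so (B.2) vanishes. This proves (i).

By (B.2), every optimal $m$ is carried by $\{W=1\}$, which is discrete by analyticity. This set lies in $(0,\infty)$, because $W\le1$ and $W'>0$ on $(-\infty,0]$. The support of $m$ is infinite since $U_\rho\to1$. This proves (ii).

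Let $\rho<\rho'$, with $m$ optimal for $\rho$ and $q$ optimal for $\rho'$. Then $m$ is a feasible profile for $\rho'$, with the same $M_0$. As in lemma A(c), the strong maximum principle gives $U_{\rho'}>1$ on $(0,\infty)$, where $q$ has positive mass. So (B.2) gives $\kappa(\rho)>\kappa(\rho')$.

The profile $\sqrt{\pi/2}\,\delta_0+1_{[0,\infty)}dz$ is feasible for every $\rho$, since $\Phi(-x)\le\sqrt{\pi/2}\,\phi(x)$ for $x\ge0$. With strict monotonicity, this gives $\kappa(\rho)<\sqrt{\pi/2}$.

Finally, let $m$ be optimal for $\rho<1$. The function $U_\rho-1_{[0,\infty)}$ is nonnegative and has integral $\kappa$. Convolving it with $\phi_{\sqrt{1-\rho^2}}$ gives

$$1\le U_1(0)\le\tfrac12+\frac{\kappa}{\sqrt{2\pi(1-\rho^2)}}.$$

This proves (iii).

### B.3. Part (iv)

Let $\rho=1$, and let $\mathcal R(x)=\Phi(-x)/\phi(x)=\int_0^\infty e^{-xa-a^2/2}da$.

*Upper bound.* Take $m=2.425\,\delta_{0.3}+0.515\,\delta_{1.8}+1_{[1.8,\infty)}dz$, for which $M_0=1.14$. With $x=z-1.8$,

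$$U_1(z)-1=\phi(x)\,(0.515+h(x)),\qquad h(x)=2.425\,e^{-9/8-3x/2}-\mathcal R(x).$$

The integral formula for $\mathcal R$ shows that $e^{3x/2}h'(x)$ is convex. Moreover, $h'(0.4)<-0.02$ and $h'(0.5)>0.003$. So the minimum of $h$ on $[-1.8,\infty)$ lies at $-1.8$ or in $[0.4,0.5]$.

We have $h(-1.8)>-0.50$ and $h(0.5)>-0.505$. On $[0.4,0.5]$, bounding the two monotone terms of $h'$ separately gives $h'<0.626-0.557<0.07$. Hence $h>-0.512$ on $[-1.8,\infty)$, and $m$ is feasible.

*Lower bound.* Take $q=2.21\,\delta_0+1.5\,\delta_2+1_{[2.7,\infty)}dy$, for which $M_0=1.01$ and

$$W(z)=2.21\,\phi(z)+1.5\,\phi(z-2)+\Phi(z-2.7).$$

At $z=0,\frac14,\frac12,\dots,3$, the values of $W$, rounded up, are

$$.967,\ .992,\ .987,\ .966,\ .943,\ .929,\ .930,\ .942,\ .960,\ .977,\ .988,\ .992,\ .991.$$

The function $\ln W+z^2/2$ is convex, being the logarithm of a Laplace transform up to a constant. So $W\le0.992\,e^{1/128}<1$ on $[0,3]$. On $(-\infty,0]$, $W$ is increasing.

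The normal mean residual life $1/\mathcal R(x)-x$ is decreasing and is below $0.7$ at $x=0.3$. Hence the ratio $(2.21\,\phi(z)+1.5\,\phi(z-2))/\Phi(2.7-z)$ decreases for $z\ge3$. It is below 1 at $z=3$, so $q$ is feasible.

*The curvature constant.* For an optimal pair, $W_1=W'$ vanishes on $\operatorname{supp}m$, where $W$ is maximal. So (B.3) gives $M_1(m)-M_1(q)=1/2$ for every optimal pair, and $\lambda_\pm=\frac12-M_1(m)=-M_1(q)$.

We have $0\le W\le1$ and $\int_{-\infty}^0W\ge\kappa$. Since $\int z(\Phi-1_{[0,\infty)})\,dz=-\frac12$,

$$\lambda+\tfrac12=\int(-z)\big(W-1_{[0,\infty)}\big)\,dz\ge\int_{-\infty}^0|z|\,W\,dz\ge\kappa^2/2.\qquad∎$$

## Appendix C. Proof of theorem 1(i)

For each $\sigma$ choose an optimal pair $(w,\nu)$. We prove the following local statement, which is used again in appendix D. For every bounded continuous $\eta\ge0$,

$$\lim_{\sigma\to0}\frac1\sigma\int\eta\,(u_\rho-1_K)\,dx=\lim_{\sigma\to0}\frac1\sigma\int\eta\,(v-1_K)\,dx=\kappa\int_{\partial K}\eta\,dA.\tag{C.1}$$

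For $\eta=1$, both integrals on the left equal $V_\sigma(K)-|K|$, so (C.1) implies the theorem.

It suffices to show that the lower limit for $u_\rho$ is at least the right-hand side, and that the upper limit for $v$ is at most the right-hand side. Indeed, these inequalities give convergence for $\eta=1$. Applying them also to $\sup\eta-\eta$ then gives (C.1).

By (5) and a partition of unity, we may assume that $\eta$ is supported in a chart where $K=\{x_n\ge f(x')\}$, with $f$ Lipschitz. For a small fixed $\delta$, define

$$a_\sigma(x')=\int_{|\xi|<\delta/\sigma}(u_\rho-1_K)\big(x',f(x')+\sigma\xi\big)\,d\xi.$$

The distance of the point $(x',f(x')+\sigma\xi)$ from $\partial K$ is at least $c\sigma|\xi|$. So (5) gives a fixed integrable majorant for the integrand, and

$$\frac1\sigma\int\eta\,(u_\rho-1_K)\,dx=\int\eta(x',f(x'))\,a_\sigma(x')\,dx'+o(1).$$

For a fixed integer $\ell$, replace $a_\sigma(x')$ by its mean $a_{\sigma,\ell}(x')$ over the cube of side $\ell\sigma$ centred at $x'$. By uniform continuity, this changes the integral by $o(1)$.

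We claim that at each point where $f$ is differentiable,

$$\liminf_{\ell\to\infty}\ \liminf_{\sigma\to0}\ a_{\sigma,\ell}(x')\ge\kappa\sqrt{1+|\nabla f(x')|^2}.\tag{C.2}$$

For each $\ell$, take a sequence of $\sigma$ attaining the inner lower limit. Magnify by $1/\sigma$ about $(x',f(x'))$, and multiply $w$ by $\sigma^{-n}$. The tumour converges locally to its tangent half-space. Along a subsequence the maps converge vaguely to a measure that is feasible for this half-space and obeys lemma A(b) and (5) relative to it.

Average this measure over the translations $(a,\nabla f(x')\cdot a)$ with $a\in[-\ell/2,\ell/2]^{n-1}$. Feasibility and the bounds are preserved. Now take a vague subsequential limit along values of $\ell$ attaining the outer lower limit.

The local mass bound makes this limit invariant under all tangential translations. It is therefore the product of tangential Lebesgue measure and a feasible profile $m$. By dominated convergence, the left side of (C.2) equals $M_0(m)\sqrt{1+|\nabla f(x')|^2}$. Since $M_0(m)\ge\kappa$, the claim follows.

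By Rademacher's theorem, (C.2) holds almost everywhere. Fatou's lemma, applied in $\sigma$ and then in $\ell$, gives the required inequality for $u_\rho$.

For $v$, repeat the argument with $\nu$ and upper limits. Lemma A(c) ensures that the limit is a feasible dual profile $q$, and $M_0(q)\le\kappa$. The averages are uniformly bounded, so the reverse Fatou lemma applies. ∎

## Appendix D. Proof of theorem 1(ii)–(iv)

Write $z=r/\sigma$ and $\hat H=\theta(r)H(p)$, extended by zero. For a dual profile $q$, define $\nu_K[q]$ in the same way as $w_K[m]$. The variable $s$ is carried along, and the term $(1-\theta(r))1_K\,dx$ is placed at $s=\rho$.

### D.1. The dose of a shell map

**Lemma D.** *For a profile $m$ and a dual profile $q$,*

$$|w_K[m]|=|K|+\sigma\int_{\partial K}\big(M_0(m)-\sigma HM_1(m)\big)\,dA+O(\sigma^3),\tag{D.1}$$

*and the same formula holds for $\nu_K[q]$. Uniformly in position and in $s\in S$, the dose of $w_K[m]$ and the function $v$ of $\nu_K[q]$ are, respectively,*

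$$U_s(z)-\tfrac\sigma2\hat H\,s^2U_s'(z)+O(e_2),\qquad W(z)-\tfrac\sigma2\hat H\,W_1(z)+O(e_2).\tag{D.2}$$

*These formulae remain valid if $m$ depends on $p$ as $\chi(p)m'+(1-\chi(p))m''$, for a fixed smooth $0\le\chi\le1$, and likewise for $q$. They are uniform over a smooth family of small perturbations of $\partial K$.*

*Proof.* Formula (D.1) is lemma B with $\varepsilon=\sigma$ and $F=\theta J(p,\cdot)$.

Fix $y$ with $|r(y)|\le5\delta/2$, and let $H_y$ be the curvature sum of the level surface of $r$ through $y$. Near $y$, the surface $\Sigma_h=\{r=r(y)+\sigma h\}$ is a graph

$$x=y+a+(\sigma h+\psi(a))N,\qquad a\perp N.$$

Here $\psi(a)=\frac12\sum k_ia_i^2+O(|a|^3)$ in principal coordinates, and $\sum k_i=H_y+O(\sigma|h|)$. With $a=\sigma a'$,

$$|x-y|^2/\sigma^2=h^2+|a'|^2+\sigma h\sum k_ia_i'^2+O\big(\sigma^2(1+|h|+|a'|)^4\big).$$

The area element of the graph has no term of order $\sigma$. The term of order $\sigma$ in $\chi(p(x))$ is linear in $a'$, so it integrates to zero.

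Expand through order $\sigma^2$ on $|h|+|a'|\le\sigma^{-1/4}$, and integrate over $a'$. The remaining region contributes $O(\sigma^3e^{-ch^2})$, since there $|x-y|\ge c\sigma^{3/4}$, while always $|x-y|\ge\sigma|h|$. We obtain

$$\sigma\int_{\Sigma_h}\chi\,\phi_{s\sigma}(x-y)\,dA=\phi_s(h)\Big[\chi(p(y))\big(1-\tfrac\sigma2hH_y\big)+\sigma^2P(h)\Big]+O(\sigma^3e^{-ch^2}).\tag{D.3}$$

The polynomial $P$ does not depend on $\sigma$, and its degree and coefficients are bounded uniformly in $y$ and $s$.

Let $\zeta$ be a signed measure whose variation on unit intervals is uniformly bounded, and put $Z_s=\phi_s*\zeta$. Multiply (D.3) by the Taylor expansion of $\theta(r(y)+\sigma h)$ and integrate against $\zeta$. A polynomial times $\phi_s$ is a combination of derivatives of $\phi_s$, so

$$\phi_{s\sigma}*(\chi T\zeta)(y)=\chi\Big[\theta Z_s+\sigma s^2\big(\theta'-\tfrac12\theta H_y\big)Z_s'\Big]+\sigma^2\sum_ic_iZ_s^{(i)}+O(\sigma^3).\tag{D.4}$$

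The sum is finite, the coefficients $c_i=c_i(y,s)$ are bounded, and $Z_s$ and its derivatives are evaluated at $z=r(y)/\sigma$.

Suppose $|r(y)|\le\delta/2$ and $\chi=1$. Taking $\zeta$ to be Lebesgue measure on $\mathbb R$ shows that $c_0=0$. Near $y$ the shell map equals $Tm$, and the derivatives of $U_s$ decay rapidly. Since $H_y=H(p)+O(\sigma|z|)$, formula (D.4) gives (D.2).

Suppose $|r(y)|>\delta/2$. Write $w_K[m]=1_Kdx+T\zeta$, with $\zeta=m-1_{[0,\infty)}dz$. Now $Z_s$ and its derivatives decay rapidly, so the dose is $1_K(y)+O(\sigma^3)$. This again agrees with (D.2).

For a mixture, apply (D.4) also to $\zeta=m'-m''$, whose convolution decays rapidly. For a dual profile, treat the part with $y>0$ as a profile, and apply (D.4) with $\zeta=\delta_0$ to the part at $y=0$. All constants involve only $\delta$ and finitely many derivatives of the boundary, which gives the stated uniformity. ∎

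### D.2. Part (ii)

Let $(w,\nu)$ be optimal for $K$. Both measures are supported over a fixed bounded set and give mass $O(\sigma^n)$ to balls of radius $\sigma$. On such a ball, $e_j$ varies by a bounded factor. Hence $e_j$ has integral $O(\sigma^{j+1})$ against either measure. For the same reason, a correction of order $j$ delivers at least a constant multiple of $e_j$ on $K$.

Let $m$ and $q$ be optimal profiles. By (D.2), $w_K[m]$ delivers at least $1-Ce_1$ on $K$, so a correction of order 1 makes it feasible.

Pair the trial measures with the true optimizers:

$$|w_K[m]|\ge\int v\,dw_K[m],\qquad|\nu_K[q]|\le\int u_s\,d\nu_K[q].$$

Fubini's theorem and (D.2), with $U_s\ge1$ on $[0,\infty)$ and $W\le1$, give

$$V_\sigma\le|w_K[m]|+\frac\sigma2\int\hat H\,s^2U_s'(z)\,d\nu+O(\sigma^3),\tag{D.5}$$

$$V_\sigma\ge|\nu_K[q]|+\frac\sigma2\int\hat H\,W_1(z)\,dw-O(\sigma^3).\tag{D.6}$$

Both integrals are $O(\sigma)$. So $D_\sigma=\sigma^{-2}(V_\sigma-|K|-\kappa\sigma|\partial K|)$ is bounded, and the corrected shell map is within $O(\sigma^2)$ of optimal. It remains to identify the limit of $D_\sigma$.

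Put $h_\pm=\int H_\pm\,dA$ and $\eta_\pm=H_\pm/h_\pm$, omitting a sign for which $h_\pm=0$. Push forward the measures $\sigma^{-1}\eta_\pm(p)\theta(r)w$ and $\sigma^{-1}\eta_\pm(p)\theta(r)\nu$ by the depth $z$, retaining $s$ in the second case. The images have uniformly bounded mass on unit intervals. So any sequence $\sigma\to0$ has a subsequence along which they converge vaguely, to $m_\pm$ and $q_\pm$.

The leading term of (D.3) needs only continuity of the weight. It shows that, for fixed $z$,

$$\int_{\partial K}\eta_\pm(p)\,u_s\big(p+\sigma zN(p)\big)\,dA\longrightarrow\phi_s*m_\pm(z).$$

The corresponding averages of $v$ converge to the function $W$ of $q_\pm$. Lemma A and (5) therefore make $m_\pm$ and $q_\pm$ feasible profiles and dual profiles. By dominated convergence and (C.1), all of them have $M_0=\kappa$. They are thus optimal.

Now take arbitrary optimal $m',m'',q',q''$. Choose a smooth $\chi$ equal to 1 where $H\ge\epsilon$ and to 0 where $H\le-\epsilon$. Use the mixtures of lemma D in (D.5) and (D.6). Replacing $\chi$ by $1_{\{H>0\}}$ in the terms of order $\sigma^2$ changes them by $O(\epsilon\sigma^2)$.

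For optimal pairs, (B.3) gives

$$-M_1(m)+\tfrac12\int s^2U_s'\,dq=\Lambda(m,q)=-M_1(q)+\tfrac12\int W_1\,dm.$$

Let $\sigma\to0$ along the subsequence, and then let $\epsilon\to0$. Using (D.1), we obtain

$$h_+\Lambda(m_+,q')-h_-\Lambda(m_-,q'')\le\liminf D_\sigma\le\limsup D_\sigma\le h_+\Lambda(m',q_+)-h_-\Lambda(m'',q_-).$$

The two ends coincide for $(m',m'',q',q'')=(m_+,m_-,q_+,q_-)$. Varying one of the four profiles at a time then gives

$$\Lambda(m_+,q)\le\Lambda(m_+,q_+)\le\Lambda(m,q_+),\qquad\Lambda(m,q_-)\le\Lambda(m_-,q_-)\le\Lambda(m_-,q)$$

for all optimal $m$ and $q$. By (4), $\Lambda(m_\pm,q_\pm)=\lambda_\pm$. Every subsequential limit of $D_\sigma$ therefore equals $h_+\lambda_+-h_-\lambda_-$.

Applying this argument to a planar annulus, for which both $h_+$ and $h_-$ are positive, shows that both constants are finite. ∎

### D.3. Part (iii)

Let $\rho=1$, so that $W_1=W'$. By Taylor's theorem, the two expressions in (D.2) equal

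$$U_1\big(z-\tfrac\sigma2\hat H\big)+O(e_2),\qquad W\big(z-\tfrac\sigma2\hat H\big)+O(e_2).$$

The second is at most $1+Ce_2$. Pairing with an optimal $w$ gives $V_\sigma\ge|\nu_K[q]|-O(\sigma^3)$. By (D.1) and $\lambda=-M_1(q)$, this is the required lower bound.

For the upper bound, apply lemma D to $K'$. Its signed distance $r'$ depends smoothly on $(x,\sigma^2)$ in a fixed neighbourhood of $\partial K$. For $|r|\le\delta/2$,

$$r'=r+\tfrac{\sigma^2}2H(p)+O(\sigma^4),\qquad\hat H'=H(p)+O(\sigma^2).$$

Consequently $r'/\sigma-\frac\sigma2\hat H'=z+O(\sigma^3)$ there. At deeper points of $K$ this argument of $U_1$ is positive. Hence $w_{K'}[m]$ delivers at least $1-Ce_2$ throughout $K$, and a correction of order 2 makes it feasible.

We have $|K'|=|K|+\frac{\sigma^2}2\int H\,dA+O(\sigma^4)$, while the surface area and $\int H\,dA$ change by $O(\sigma^2)$. By (D.1), the corrected map has mass

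$$|K|+\kappa\sigma|\partial K|+\sigma^2\big(\tfrac12-M_1(m)\big)\int_{\partial K}H\,dA+O(\sigma^3).$$

Since $\frac12-M_1(m)=\lambda$, this matches the lower bound. ∎

### D.4. Part (iv)

By scaling, take $t=1$. Here $J=1$ and $\theta$ is constant near 0. So lemma B gives both trial measures the mass $1+2\kappa\sigma+O(\sigma^k)$.

Within $\delta/2$ of an endpoint, their convolutions equal $U_s(z)$ and $W(z)$ up to exponentially small errors. Elsewhere, expand $\theta$ to order $k$ in the derivation of (D.4). Rapid decay shows that the errors are again $O(\sigma^k)$.

Pairing with the optimizers, as in (D.5) and (D.6), gives $V_\sigma=1+2\kappa\sigma+O(\sigma^k)$. ∎
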